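\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\title{Power Envelope of Order-Free Homogeneity Tests of Several High-Dimensional Covariance Matrices for Noisy Stationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modified $M$ test of Qayed and Han compares the covariance matrices of $k$ stationary processes through one number from each record of length $p$, its sum. We determine what can be achieved by an arbitrary order-free test, which may use the whole empirical distribution of every record. We consider geometrically dependent hidden processes observed through conditionally independent noise with bounded density ratios, under moment conditions. For sample sizes that tend to infinity at most polynomially in $p$, we find the exact power envelope of order-free tests of pointwise asymptotic level $\alpha$, at every fixed alternative in this class. When the $k$ variances are equal, the sums alone attain the envelope, and the modified $M$ test is consistent whenever any such test is. The proof rests on a second result for the same class. The squared Hellinger distance between the laws of two unordered records stays away from zero, or decays faster than every power of $p$, or is asymptotic to $cp^{-\nu}$ with an integer $\nu\geq1$ and an explicit $c>0$. Every such integer occurs.
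\end{abstract}

\section{Introduction}

Equality of covariance matrices is a standing assumption in analysis of variance and in discriminant analysis. For long time series it is often the scientific question itself. A wearable monitor, for example, returns a record of $p$ readings from each subject. The readings are seldom normal, and $p$ may exceed the number of subjects by orders of magnitude. Such records are commonly reduced to summaries that ignore the time order: the mean, the standard deviation, some quantiles, or a histogram. One would like to know which differences between covariance matrices can still be detected from these summaries, and with how many subjects.

Suppose that population $i$ supplies $n_i$ independent records of a stationary process, with $p\times p$ covariance matrix $\Sigma_i$, $1\leq i\leq k$. The hypotheses are
\begin{equation}\label{hyp}
H_0:\Sigma_1=\dots=\Sigma_k\qquad\text{vs}\qquad H_1:\Sigma_i\neq\Sigma_{i'}\text{ for some }i,i'.
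\end{equation}
The $M$ test of Box (1949) needs $n_i>p$. Schott (2007), Li and Chen (2012) and Ahmad (2017), among others, gave tests for large $p$ based on traces. For Gaussian stationary processes, minimax tests are due to Butucea and Zgheib (2016) for one population and to Nadin, Krivobokova and Enikeeva (2026) for two. All these tests use the positions of the readings. Qayed and Han (2020) proposed a much simpler statistic $L_k$ for non-normal stationary processes. It replaces the determinants in Box's statistic by $\one\mathbf S_i\one^T$, where $\mathbf S_i$ is the sample covariance matrix and $\one=(1,\dots,1)$, so it uses only the sum of each record. They studied its null distribution and reported high power in simulations. This leaves two questions: against which alternatives does $L_k$ have power, and could richer summaries do better?

We answer both for a class $\cP$ of non-normal processes observed with noise (Definition 2.1), when the $n_i$ tend to infinity at most polynomially in $p$. Call a test \emph{order-free} if it is unchanged when each record is permuted separately. Unequal variances are easily detected, so suppose that the variances are equal, and that
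\begin{equation}\label{Delta}
\Delta_p^2:=\frac12\min_{x\in\mathbb R}\sum_{i=1}^k n_i\big(\log\one\Sigma_i\one^T-x\big)^2\longrightarrow\Delta^2\in[0,\infty].
\end{equation}
We prove that the largest limiting power of an order-free test of asymptotic level $\alpha$ on $\cP$ is exactly $\Phi(\Delta-z_\alpha)$. A contrast of the $k$ numbers $\log\one\mathbf S_i\one^T$ attains it, and $L_k$ converges to the noncentral $\chi^2_{k-1}(\Delta^2)$ law. Thus the full histograms add no power to the sums. This holds even when the histograms of the $k$ populations have visibly different distributions.

To prove this we need to know how far apart the laws of two unordered records are, to every polynomial order in $p$. Within $\cP$, we show that the exponent and the constant of their Hellinger distance are determined by the first cumulants of the sums $\sum_t u(X_t)$ that differ. We also show that the autocovariances of $k$ processes can be made equal while these cumulants are kept under control.

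The closest earlier work on shuffled data is by Han and Niles-Weed (2024). They bounded the $\chi^2$ divergence between a shuffled sample of independent variables and an i.i.d.\ sample, and we use their permanent inequality in Lemma A.3. Shvets (2026) gives Gaussian asymptotics for shuffled independent variables on a finite alphabet. The device of splitting off a common mixture component, used in Lemmas A.1 and A.5, comes from Balle et al.\ (2019) and Feldman, McMillan and Talwar (2021). Edgeworth expansions under dependence (G\"otze and Hipp, 1983) describe finitely many sums, which gives no upper bound on the information in all $p$ order statistics. Sample sizes governed by the first differing invariant also arise in multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020) and for unlabelled graphs (Dan, 2026). The contributions of this paper are the exact Hellinger asymptotics of every order and the power envelope.

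Section 2 defines the processes and the tests. Section 3 states the results, with remarks and an example. Section 4 concludes, and the Appendix contains the proofs.

\section{Noisy G-stationary processes and order-free tests}

Let $\varepsilon=(\varepsilon_t)_{t\in\mathbb Z}$ be i.i.d.\ random elements. Consider a sequence
\[
Y_t=G(\dots,\varepsilon_{t-1},\varepsilon_t,\varepsilon_{t+1},\dots)
\]
with values in a separable Banach space. Let $Y_0^{(m)}$ be the value of $Y_0$ when the $\varepsilon_s$ with $|s|>m$ are replaced by independent copies. We call $(Y_t)$ \emph{regular} if $\|Y_0\|$ has moments of all orders and $\E\|Y_0-Y_0^{(m)}\|\leq C\theta^m$. Here and below, $C<\infty$ and $\theta\in(0,1)$ are constants that may change from line to line. By H\"older's inequality, every moment of $\|Y_0-Y_0^{(m)}\|$ then decays geometrically.

\medskip\noindent\textbf{Definition 2.1.} A real stationary process $X$ belongs to $\cP$ if the following hold.
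\begin{itemize}
\item[(a)] Its marginal law $\mu$ has mean zero, positive variance and a finite fifth absolute moment.
\item[(b)] Given $\varepsilon$, the $X_t$ are independent, with densities $f_t$ with respect to $\mu$.
\item[(c)] $(f_t)$ is regular in a separable subspace of $L^\infty(\mu)$, and $\inf f_0>0$ almost surely. The infimum is the essential one, and it may be random.
\end{itemize}

\noindent\textbf{Example 1.} Let $(Y_t)$ be real, centred and regular, and let $X_t=Y_t+W_t$ with independent i.i.d.\ noise of density $w$. Then $f_t(x)=w(x-Y_t)/\E w(x-Y_0)$. For logistic, Laplace or Student noise, $\log w$ is Lipschitz. The ratio $w(x-y)/w(x)$ and its reciprocal are at most $e^{C|y|}$ in the first two cases and at most $C(1+|y|)^C$ in the third. Hence $X\in\cP$ for Student noise with more than five degrees of freedom. The same holds for logistic or Laplace noise if $Y_0$ has all exponential moments, as a Gaussian ARMA signal does. The signal may be arbitrarily large relative to the noise. Centred finite-valued series with regular positive conditional probabilities also belong to $\cP$. Gaussian additive noise has unbounded density ratios and is not covered.

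\medskip
Let $X\in\cP$. Generate $X_t$ from $f_t$ and an independent uniform variable by the quantile transform. This coupling is optimal, so $\E|X_0-X_0^{(m)}|^5\leq C\E\|f_0-f_0^{(m)}\|_\infty\leq C\theta^m$. Thus $X$ is a process of the kind studied by Berkes, Liu and Wu (2014), which Qayed and Han call G-stationary. Write
\[
\gamma(h)=\E X_0X_h,\qquad\sigma^2=\sum_{h\in\mathbb Z}\gamma(h),\qquad\tau=\sum_{h\in\mathbb Z}|h|\gamma(h),\qquad\mathbb S_p=\sum_{t=1}^pX_t.
\]
The autocovariances decay geometrically, so
\begin{equation}\label{var}
\one\Sigma\one^T=\Var\mathbb S_p=p\sigma^2-\tau+O(\theta^p).
\end{equation}
The moment inequality and the central limit theorem under summable physical dependence (El Machkouri, Voln\'y and Wu, 2013) give
\begin{equation}\label{clt}
\E|\mathbb S_p|^5\leq Cp^{5/2},\qquad\mathbb S_p/\sqrt p\Rightarrow N(0,\sigma^2),\qquad\Var\sum_{t=1}^pX_t^2\leq Cp.
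\end{equation}

Let $\cH$ be the space of mean zero functions in $L^2(\mu)$, and let $\iota\in\cH$ be the function $\iota(x)=x$. For bounded $u\in\cH$ and $j\geq2$, Section A.1 shows that the $j$th cumulant satisfies
\begin{equation}\label{kb}
\cum_j\Big(\sum_{t=1}^pu(X_t)\Big)=p\,\kappa_j(u)+\beta_j(u)+o(1).
\end{equation}
We put $\kappa_1=\beta_1=0$. The $\kappa_j$ are long-run cumulants, and the $\beta_j$ come from the two ends of the record. We have $\kappa_2(u)=\langle\Gamma u,u\rangle$ for a bounded operator $\Gamma$ on $\cH$. Conditioning on $\varepsilon$ gives
\begin{equation}\label{gap}
\langle\Gamma u,u\rangle\geq\E\Var(u(X_0)\mid\varepsilon)\geq\E(\inf f_0)\,\|u\|^2.
\end{equation}
So $\Gamma$ has a bounded inverse, and $\sigma^2=\langle\Gamma\iota,\iota\rangle>0$. For a form $D(u)=\langle c,u^{\otimes j}\rangle$ with a symmetric $c\in\cH^{\otimes j}$, put $\|D\|_\Gamma=\|(\Gamma^{-1/2})^{\otimes j}c\|$.

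Now let $X^{(1)},\dots,X^{(k)}\in\cP$, with $k\geq2$ fixed. Their marginal laws may differ. We observe $n_i=n_i(p)$ copies of $(X_1^{(i)},\dots,X_p^{(i)})$, all independent, and write $n=\sum_i n_i$. The number $\hat S_i=\one\mathbf S_i\one^T$ is the sample variance of the $n_i$ sums, and the modified $M$ statistic is
\[
L_k=(n-k)\log\Big(\frac1{n-k}\sum_{i=1}^k(n_i-1)\hat S_i\Big)-\sum_{i=1}^k(n_i-1)\log\hat S_i.
\]
A sequence of tests, possibly randomized, has \emph{asymptotic level} $\alpha\in(0,1)$ if the upper limit of its rejection probability, as $p\to\infty$, is at most $\alpha$ for every fixed $k$-tuple in $\cP$ with a common autocovariance function. No uniformity over the null hypothesis is required.

Let $P_p$ be the density, with respect to $\mu^p$, of $(X_1,\dots,X_p)$ arranged in uniformly random order. We call this vector the \emph{unordered record}. The rejection probability of an order-free test depends only on the laws of the unordered records.

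\section{Main results}

We first compare the unordered records of two processes. Primes refer to the second process, and $H^2(P_p,P'_p)=\int(\sqrt{P_p}-\sqrt{P'_p})^2d\mu^p$ is the squared Hellinger distance.

\medskip\noindent\textbf{Theorem 3.1.} \emph{Let $X,X'\in\cP$ have the same marginal law, and let $\nu\geq1$ be an integer. Suppose that $\kappa'_j=\kappa_j$ for $j\leq\nu+1$ and $\beta'_j=\beta_j$ for $j\leq\nu-1$. Then
\[
\cI_\nu=\frac{\|\kappa'_{\nu+2}-\kappa_{\nu+2}\|_\Gamma^2}{(\nu+2)!}+\frac{\|\beta'_\nu-\beta_\nu\|_\Gamma^2}{\nu!}
\]
is well defined and finite, and
\[
\lim_{p\to\infty}p^\nu H^2(P_p,P'_p)=\cI_\nu/4.
\]
Moreover, if $n/p^\nu\to t\in[0,\infty)$, the log-likelihood ratio of $P_p'^{\otimes n}$ to $P_p^{\otimes n}$ converges under $P_p^{\otimes n}$ to $N(-t\cI_\nu/2,\,t\cI_\nu)$.}

\medskip\noindent\textbf{Corollary 3.1.} \emph{For any two processes in $\cP$, the squared Hellinger distance between the laws of the unordered records has a positive lower limit, or decays faster than every power of $p$, or is asymptotic to $cp^{-\nu}$ for some $c>0$ and some integer $\nu\geq1$. Each $\nu\geq1$ occurs for a pair with different autocovariance functions.}

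\medskip\noindent\textbf{Remark 3.1.} In the last case, $n$ unordered records distinguish the two processes with vanishing error if and only if $n/p^\nu\to\infty$. The marginal law may be continuous or discrete, and no Cram\'er condition is imposed.

\medskip
The null hypothesis in \eqref{hyp} does not say that the $k$ processes have the same law. The next theorem constructs a null $k$-tuple whose unordered records imitate those of a given alternative.

\medskip\noindent\textbf{Theorem 3.2.} \emph{Let $X^{(1)},\dots,X^{(k)}\in\cP$ have a common variance and a common $\sigma^2$. Fix $\bar\tau\in\mathbb R$, an integer $J\geq2$, and bounded mean zero functions $v_i\in L^2(\mu_i)$ with $\langle v_i,\iota\rangle=1$. Then there are $\tilde X^{(1)},\dots,\tilde X^{(k)}\in\cP$ with a common autocovariance function such that, for each $i$:}
\begin{itemize}
\item[(a)] \emph{$\tilde X^{(i)}$ and $X^{(i)}$ have the same marginal law and the same $\kappa_j$ for all $j$;}
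\item[(b)] \emph{$\tilde\beta_2^{(i)}(u)-\beta_2^{(i)}(u)=(\tau_i-\bar\tau)\langle v_i,u\rangle^2$;}
\item[(c)] \emph{if $\tau_i=\bar\tau$, then $\tilde\beta_j^{(i)}=\beta_j^{(i)}$ for all $j\leq J$.}
\end{itemize}

Together these theorems give the power envelope. Below, $\Phi$ is the standard normal distribution function, $\Phi(z_\alpha)=1-\alpha$, and limits may be taken along any sequence $p\to\infty$.

\medskip\noindent\textbf{Theorem 3.3.} \emph{Let $X^{(1)},\dots,X^{(k)}\in\cP$, $n_{\min}\to\infty$ and $n_{\max}\leq p^C$ for some $C$. Suppose that $\Delta_p\to\Delta\in[0,\infty]$, where $\Delta_p$ is given by \eqref{Delta}.}
\begin{itemize}
\item[(a)] \emph{If the variances $\gamma_i(0)$ are not all equal, an order-free test of asymptotic level $\alpha$ based on the sums of squares has power tending to one.}
\item[(b)] \emph{If the variances are equal, every order-free test $\phi_p$ of asymptotic level $\alpha$ satisfies}
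\[
\limsup_{p\to\infty}\E\phi_p\leq\Phi(\Delta-z_\alpha).
\]
\emph{The bound is attained by such a test based on a linear contrast of $\log\hat S_1,\dots,\log\hat S_k$, with coefficients chosen for the alternative.}
\item[(c)] \emph{$L_k\Rightarrow\chi^2_{k-1}(\Delta^2)$ if $\Delta<\infty$, and $L_k\to\infty$ in probability if $\Delta=\infty$.}
\end{itemize}

By (c), rejecting when $L_k$ exceeds the upper $\alpha$ point of $\chi^2_{k-1}$ has asymptotic level $\alpha$. We call this the $L_k$ test.

\medskip\noindent\textbf{Corollary 3.2.} \emph{Let $X^{(1)},\dots,X^{(k)}\in\cP$ have equal variances, and let $n_{\min}\to\infty$ and $n_{\max}\leq p^C$. If some order-free test of asymptotic level $\alpha$ is consistent, then so is the $L_k$ test. There are three cases.}
\begin{itemize}
\item[(i)] \emph{The $\sigma_i^2$ are not all equal. Then the $L_k$ test is consistent.}
\item[(ii)] \emph{The $\sigma_i^2$ are equal and the $\tau_i$ are not. Then the $L_k$ test is consistent if $n_{\min}/p^2\to\infty$. If $n_{\max}/p^2\to0$, no order-free test of asymptotic level $\alpha$ has limiting power above $\alpha$.}
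\item[(iii)] \emph{The $\sigma_i^2$ are equal and so are the $\tau_i$. Then no order-free test of asymptotic level $\alpha$ has limiting power above $\alpha$.}
\end{itemize}

\noindent\textbf{Remark 3.2.} For $k=2$, the optimal contrast is the one-sided version of the $L_2$ test. The regime $p\geq c\,n_{\max}^{3r/(r-2)}$, $r>2$, of Qayed and Han has $n_{\max}=o(p^2)$. In that regime, order-free tests can detect only differences in $\gamma(0)$ and $\sigma^2$.

\medskip\noindent\textbf{Remark 3.3.} The covariance matrix of an unordered record is determined by $\tr\Sigma$ and $\one\Sigma\one^T$. An order-free test of exact level $\alpha$ for all $p$-variate laws is therefore plainly powerless when these two numbers agree across populations. That argument uses a different null $k$-tuple for each $p$, so it says nothing about tests that, like $L_k$, are valid only asymptotically for each fixed null. Theorem 3.3 covers such tests.

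\medskip\noindent\textbf{Example 2.} Let $k=2$ and $n_1=n_2\to\infty$. Add the same logistic noise to two Gaussian signals of unit variance, the first of which is i.i.d. Put $a=0.1$.

If the second signal has autocovariances $a,-a,0,\dots$ at lags $1,2,3,\dots$, then $\sigma_1^2=\sigma_2^2$ and $\tau_2-\tau_1=-2a$. Hence $\Delta_p^2\sim n_1a^2/(\sigma^4p^2)$, and of the order of $p^2$ records are needed.

If its autocovariances are $a,-2a,a,0,\dots$, we are in case (iii), and no polynomial number of records suffices. Here the two laws of $\sum_tX_t^2$ are easy to tell apart, since their variances differ by a multiple of $p$. By Theorem 3.2, the same difference also occurs under $H_0$, so a valid test cannot use it. In both situations one ordered record per population suffices, through its lag one autocovariance.

\section{Concluding remarks}

For the class $\cP$ and polynomial sample sizes, the sum and the sum of squares of each record give all the power that order-free tests of \eqref{hyp} can have. This supports the reduction made by Qayed and Han, and it also marks the limit of that reduction. Once the variances have been compared, detecting an alternative to which $L_k$ is blind requires the time order.

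The results are asymptotic and concern fixed processes. We have not tried to weaken the moment and dependence conditions, and Gaussian processes with nonzero correlations are not covered. Some noise condition is necessary in Theorem 3.1. For instance, let $X_{t+1}=X_t+X_{t-1}\pmod 1$, with $X_0$ and $X_1$ independent and uniform. This process is pairwise independent, yet for $p\geq3$ the law of its unordered record is singular to the i.i.d.\ law.

\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1. An algebra for unordered records}

Let $\cH_j$ consist of the symmetric functions in $L^2(\mu^j)$ whose integral in each variable vanishes, with $\cH_0=\mathbb R$. Define a product by $cc'=\Sym(c\otimes c')$, where $\Sym$ averages over permutations of the variables. A \emph{polynomial} is a finite formal sum $c=\sum_jc_j$ with $c_j\in\cH_j$. Polynomials form a commutative algebra, and for $u\in\cH$ the map $c\mapsto c(u)=\sum_j\langle c_j,u^{\otimes j}\rangle$ is multiplicative.

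For $c$ of degree at most $N$, put $T_Nc=\sum_j\Sym(c_j\otimes1^{\otimes(N-j)})$. This is a sum of degenerate $U$-statistics in $N$ variables. If $c'$ has degree at most $N'$, then
\begin{equation}\label{T}
T_{N+N'}(cc')=\Sym(T_Nc\otimes T_{N'}c'),\qquad\|T_Nc\|_2^2=\sum_j\|c_j\|_2^2\Big/\binom Nj.
\end{equation}
For every $q\geq1$ we also have
\begin{equation}\label{U}
\|T_Nc_j\|_q\leq C_{j,q}N^{-j/2}\|c_j\|_\infty.
\end{equation}
To see this, expand an even power. Only terms in which each index occurs at least twice have nonzero integral.

Write $f_t=1+\xi_t$, and regard $\xi_t$ as an element of $\cH_1$. By \eqref{T},
\[
P_p=T_pF_p,\qquad\text{where }F_a=\E\prod_{t=1}^a(1+\xi_t).
\]
In particular, $F_a$ depends only on the law of $X$.

Let $\cE_j\subset\cH_j$ be the set of tensors $c=R\,\E(u_1\cdots u_j)$, where $R\geq0$ and $u_1,\dots,u_j$ are strongly measurable random elements of $\cH\cap L^\infty$ with $\|u_l\|_\infty\leq1$. Let $\|c\|_*$ be the infimum of such $R$, and let $\cE_0=\mathbb R$. Clearly $\|c\|_\infty\leq\|c\|_*$. Taking mixtures shows that $\|\cdot\|_*$ is a complete norm, and taking independent versions shows that it is submultiplicative.

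Fix an integer $J$. Let $[c]$ be $c$ without its terms of degree above $J$, and write $c\equiv c'$ if $[c]=[c']$. With the truncated product, $\cE=\bigoplus_{j\leq J}\cE_j$ is a commutative Banach algebra. Logarithms, exponentials and inverses in $\cE$ will always be finite series.

The sequence $\ell_t=[\log(1+\xi_t)]$ is regular in $\cE$. Define joint cumulants in $\cE$ by the usual formula in terms of moments. They are multilinear, they vanish when the arguments split into two independent groups, and
\begin{equation}\label{cumexp}
\log F_a\equiv\sum_{j=1}^J\frac1{j!}\sum_{1\leq t_1,\dots,t_j\leq a}\cum(\ell_{t_1},\dots,\ell_{t_j}).
\end{equation}
A tuple of times with diameter $d>0$ has a gap of length at least $d/j$. Replace each argument by its conditional expectation given the $\varepsilon_s$ within distance $d/(3j)$ of its time. The two sides of the gap become independent. Hence joint cumulants of regular sequences in $\cE$ have norm at most $C\theta^d$. A tuple of diameter $d$ has $(a-d)_+$ translates in $[1,a]$, and therefore
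\begin{equation}\label{KB}
\log F_a\equiv aK+B+O(\theta^a),\qquad K,B\in\cE.
\end{equation}
The components $K_j,B_j$ do not depend on $J$. They vanish for $j\leq1$, and
\[
K_2=\sum_{h\geq1}\E\xi_0\xi_h,\qquad B_2=-\sum_{h\geq1}h\,\E\xi_0\xi_h,\qquad\tau=-2B_2(\iota).
\]

For bounded $u\in\cH$, put $u_z=e^{zu}/\int e^{zu}d\mu-1=zu+O(z^2)$. Conditional independence gives
\[
\E\exp\Big(z\sum_{t=1}^pu(X_t)\Big)=\Big(\int e^{zu}d\mu\Big)^pF_p(u_z).
\]
Take logarithms and compare powers of $z$. This proves \eqref{kb}, with
\begin{equation}\label{dict}
\sum_j\frac{\kappa_j(u)}{j!}z^j=\log\int e^{zu}d\mu+K(u_z),\qquad\sum_j\frac{\beta_j(u)}{j!}z^j=B(u_z)
\end{equation}
as formal series. In particular $\beta_2(u)=2B_2(u)$, and $\Gamma=\mathrm{Id}+2K_2$ when $K_2$ is viewed as a Hilbert--Schmidt operator.

\subsection*{A.2. Proof of Theorem 3.1}

By \eqref{dict} and induction, the assumptions imply $K'_j=K_j$ for $j\leq\nu+1$ and $B'_j=B_j$ for $j\leq\nu-1$. Put $\bar K=K'_{\nu+2}-K_{\nu+2}$ and $\bar B=B'_\nu-B_\nu$. Then
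\[
\kappa'_{\nu+2}(u)-\kappa_{\nu+2}(u)=(\nu+2)!\,\bar K(u),\qquad\beta'_\nu(u)-\beta_\nu(u)=\nu!\,\bar B(u).
\]
So $\cI_\nu$ is well defined and finite.

We shall pass from $P_p$ to $P'_p$ one observation at a time. A record made of a piece of $X$ and a piece of $X'$ has two extra ends. Their effect can be far larger than the distance to be measured, so we cancel it with a polynomial factor.

Let the two processes be independent, and put
\[
J=2\nu+6,\qquad p_0=p-J,\qquad m=\lceil\log^2p\rceil.
\]
Replace each $f_t$ by $\E(f_t\mid\varepsilon_{t-m},\dots,\varepsilon_{t+m})$, and likewise each $f'_t$. This changes $P_p$ and $P'_p$ in $L^1$, and $\log F_a$ and $\log F'_a$ in $\cE$ for $a\leq p$, by less than any power of $p$. For the rest of Section A.2 we use the replaced sequences, which are $2m$-dependent, without changing notation. Then \eqref{KB} holds up to this negligible error.

\medskip\noindent\textbf{Lemma A.1.} \emph{Let $j\leq J+1$. Let $M$ be the product of a fixed set of at most $p-j$ distinct factors $1+\xi_t$ and $1+\xi'_t$, which includes at least $p/3$ consecutive factors of one process. Let $c\in\cE_j$ be a function of the hidden sequences. Then, for $q\geq1$,}
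\[
\int|T_p\E(cM)|^q\,(T_p\E M)^{1-q}\,d\mu^p\leq Cp^{-jq/2}\big(\E\|c\|_*^{2q}\big)^{1/2}.
\]

\noindent\emph{Proof.} The functional $\Psi(g,f)=\int|g|^qf^{1-q}d\mu^p$ is jointly convex and invariant under permutations of the variables. This settles $j=0$, so let $j\geq1$.

For each factor put $\eta_t=\frac12\inf f_t$ and write $f_t=\eta_t+(1-\eta_t)f_t^*$, where $f_t^*=1+\xi_t^*$ is a density. Given the hidden sequences, declare the factors \emph{free} independently, with probabilities $\eta_t$. Let $N-j$ be the number of free factors, and let $M^*$ be the product of $1+\xi_t^*$ over the others. Then $M$ is the conditional mean of $M^*$, and $g=T_{p-N}M^*$ is a probability density. By \eqref{T}, the pair $(T_p(cM^*),T_pM^*)$ is the symmetrization of $(T_Nc\otimes g,\,1\otimes g)$. Convexity and \eqref{U} give
\[
\Psi\big(T_p\E(cM),T_p\E M\big)\leq\E\|T_Nc\|_q^q\leq C\,\E\big(\|c\|_*^qN^{-jq/2}\big).
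\]
Along the consecutive factors, the indicators of being free are $2m$-dependent. By Jensen's inequality their mean is bounded below uniformly in $p$. Hoeffding's inequality in each residue class modulo $2m+1$ gives $\PP(N\leq p/C)\leq Cm\,e^{-p/(Cm)}$. Hence $\E N^{-jq}\leq Cp^{-jq}$, and the Cauchy--Schwarz inequality completes the proof. \hfill$\Box$

\medskip\noindent\textbf{Lemma A.2.} \emph{Let $A,\tilde A\in\cE$ have norms bounded uniformly in $p$. Let $a,b,\tilde a,\tilde b\geq0$ satisfy $|a-\tilde a|\leq J$, $|b-\tilde b|\leq J$,}
\[
p_0\leq a+b\leq p-\deg A,\qquad p_0\leq\tilde a+\tilde b\leq p-\deg\tilde A.
\]
\emph{If $AF_aF'_b\equiv\tilde AF_{\tilde a}F'_{\tilde b}$, then, with untruncated products,}
\[
\big\|T_p(AF_aF'_b)-T_p(\tilde AF_{\tilde a}F'_{\tilde b})\big\|_1\leq Cp^{-J/2}.
\]

\noindent\emph{Proof.} Put $a_0=(\min(a,\tilde a)-2m(J+1))_+$, and define $b_0$ in the same way. Let $\mathcal G$ be generated by the $\varepsilon_s$ with $s\leq a_0+m$ and the $\varepsilon'_s$ with $s\leq b_0+m$. Omit the first family if $a_0=0$, and the second if $b_0=0$.

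Let $R_d=\E(\prod_{a_0<t\leq d}(1+\xi_t)\mid\mathcal G)$. We claim that
\begin{equation}\label{ratio}
R_{d+1}/R_d\equiv F_{d+1}/F_d\qquad\text{for }d\geq\min(a,\tilde a).
\end{equation}
This is trivial if $a_0=0$. Otherwise, expand the logarithms of both sides by \eqref{cumexp}, using conditional cumulants on the left. Only tuples with maximum $d+1$ and no gap longer than $2m$ contribute. Such tuples lie to the right of $a_0+2m$, so their variables are independent of $\mathcal G$. This proves \eqref{ratio}, and the same holds for the second process.

Put
\[
Y=A\prod_{a_0<t\leq a}(1+\xi_t)\prod_{b_0<t\leq b}(1+\xi'_t),\qquad M=\prod_{t=1}^{a_0}(1+\xi_t)\prod_{t=1}^{b_0}(1+\xi'_t),
\]
and define $\tilde Y$ from $\tilde A,\tilde a,\tilde b$ in the same way. The assumption and \eqref{ratio} give $\E([Y]\mid\mathcal G)=\E([\tilde Y]\mid\mathcal G)$. Since $M$ is $\mathcal G$-measurable,
\[
AF_aF'_b-\tilde AF_{\tilde a}F'_{\tilde b}=\E\big((Y-[Y])M\big)-\E\big((\tilde Y-[\tilde Y])M\big).
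\]
For any ordered list of factors, the part of $\prod_t(1+\xi_t)$ of degree at least $d$ equals
\[
\sum_{t_1<\dots<t_d}\xi_{t_1}\cdots\xi_{t_d}\prod_{t>t_d}(1+\xi_t).
\]
Use this with $d=J+1-j$ for the component $A_j$. It writes $(Y-[Y])M$ as a sum of $O(m^{J+1})$ terms. Each term is a random element of $\cE_{J+1}$ with bounded moments, multiplied by at most $p-J-1$ factors that include those of $M$. For large $p$ we have $\max(a_0,b_0)\geq p/3$. By Lemma A.1 with $q=1$, each term contributes at most $Cp^{-(J+1)/2}$. The same applies to $\tilde Y$, and $m^{J+1}\leq C\sqrt p$. \hfill$\Box$

\medskip
For $0\leq b\leq p_0$, put $M_b=F_{p_0-b}F'_b$ and $Q_b=T_pM_b$. Each $Q_b$ is a positive probability density. The next lemma will identify the constant $\cI_\nu$.

Realize an isonormal Gaussian process $Z$ over $\cH$ on $\mathbb R^{\mathbb N}$, or on a Euclidean space if $\dim\cH<\infty$, and call its law $\mathbb G$. For a polynomial $c$, let $I(c)$ be the sum of the multiple Wiener--It\^o integrals of the $c_j$, and let $\hat T_pc=\sum_jp^{j/2}T_pc_j$. The theorem of Dynkin and Mandelbaum (1983) states that, under $\mu^p$, $\hat T_pc\Rightarrow I(c)$, jointly for finitely many $c$.

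Write $g_p\leadsto g$ if for every $\epsilon>0$ there is a polynomial $c$ with
\[
\|g-I(c)\|_{L^1(\mathbb G)}<\epsilon,\qquad\limsup_{p\to\infty}\|g_p-\hat T_pc\|_{L^1(\mu^p)}<\epsilon.
\]
Such sequences are uniformly integrable, and finitely many of them converge jointly in law to their limits.

By the Feldman--H\'ajek theorem, $N(0,\Gamma)$ has a positive density $\Lambda$ with respect to $\mathbb G$. For $c\in\cH_j$, the function
\begin{equation}\label{FT}
u\mapsto c(\ii u)\exp\big(-\langle\Gamma u,u\rangle/2\big)
\end{equation}
is the Fourier transform of the signed measure $h_c\cdot N(0,\Gamma)$. Here $h_c$ lies in the $j$th Wiener chaos of $N(0,\Gamma)$ and has second moment $j!\|(\Gamma^{-1/2})^{\otimes j}c\|_2^2$. This follows from the identity $\E(I(c)e^{\ii Z(u)})=c(\ii u)e^{-\|u\|^2/2}$ on replacing $u$ by $\Gamma^{1/2}u$ and $c$ by $(\Gamma^{-1/2})^{\otimes j}c$.

\medskip\noindent\textbf{Lemma A.3.} \emph{Let $c\in\cE_j$ with $0\leq j\leq J$, and let $b/p$ converge. Then $p^{j/2}T_p(cM_b)\leadsto h_c\Lambda$.}

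\medskip\noindent\emph{Proof.} Relabel the factors so that $M_b=\E\Pi$, where $\Pi=\prod_{t=1}^{p_0}(1+\xi_t)$ has components $\Pi_d$. Put $S_p=p^{-1/2}\sum_t\xi_t$ and $\Omega_p=p^{-1}\sum_t\xi_t^2$, and view $\Omega_p$ also as an operator. By the ergodic theorem, $\Omega_p\to\Omega$ in trace norm in probability. Approximation by finitely dependent sequences, and the central limit theorem in Hilbert space, give $S_p\Rightarrow S\sim N(0,\Xi)$ in $\cH$. For a single process,
\[
\Omega=\E\,\xi_0\otimes\xi_0,\qquad\Xi=\sum_{h\in\mathbb Z}\E\,\xi_0\otimes\xi_h,
\]
computed before the replacement. In general $(\Omega,\Xi)$ is a convex combination of these pairs for the two processes. Since $\Gamma'=\Gamma$, we have $\mathrm{Id}-\Omega+\Xi=\Gamma$. The second inequality in \eqref{gap} gives $\|\Omega\|<1$.

Choose $\rho>0$ and $\vartheta>1$ so that, for large $p$, $\|\Omega_p-\Omega\|_{\tr}\leq\rho$ implies $\vartheta(p/p_0)\|\Omega_p\|\leq1-\rho$. Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For fixed $R$, put
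\[
\chi_p=\chi(\|S_p\|/R)\,1\{\|\Omega_p-\Omega\|_{\tr}\leq\rho\}.
\]

We first bound the high degrees on $\{\chi_p>0\}$, by the permanent inequality of Han and Niles-Weed (2024), whose proof we recall. Let $g_t=1+\sqrt\vartheta\,\xi_t\in L^2(\mu)$, and let $\lambda_1\geq\lambda_2\geq\dots$ be the eigenvalues of $p_0^{-1}\sum_tg_t\otimes g_t$. With a standard complex Gaussian vector $z$, we get from \eqref{T}, Wick's formula and the arithmetic--geometric mean inequality that
\begin{align*}
\sum_d\vartheta^d\|\Pi_d\|_2^2\Big/\binom{p_0}d
&=\frac{\operatorname{per}(\langle g_s,g_t\rangle)}{p_0!}=\frac1{p_0!}\,\E_z\prod_t|\langle g_t,z\rangle|^2\\
&\leq\frac1{p_0!}\,\E_z\Big(\sum_l\lambda_l|z_l|^2\Big)^{p_0}\leq\lambda_1^{p_0}\prod_{l\geq2}\Big(1-\frac{\lambda_l}{\lambda_1}\Big)^{-1}.
\end{align*}
The last step holds because its left side is the sum of all monomials of degree $p_0$ in the $\lambda_l$. On $\mathbb R\oplus\cH$, the operator has diagonal blocks $1$ and $\vartheta(p/p_0)\Omega_p$, and an off-diagonal block of norm $O(R/\sqrt p)$. Hence $1\leq\lambda_1\leq1+CR^2/p$, $\lambda_2\leq1-\rho$ by interlacing, and $\sum_{l\geq2}\lambda_l\leq C$. So the displayed quantity is at most a constant $C_R$. Since $\binom p{d+j}\binom{d+j}j\geq\binom pj\binom{p_0}d$, we obtain
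\begin{equation}\label{tail}
\chi_p\,\|p^{j/2}T_p(c\,\Pi_d)\|_2^2\leq C_R(d+1)^j\vartheta^{-d}.
\end{equation}

Next consider a fixed degree. The formal logarithm of $\prod_t(1+\xi_t/\sqrt p)$ is $S_p-\Omega_p/2$ plus terms of degree $d\geq3$. These have norms at most $p^{-d/2}\sum_t\|\xi_t\|^d$, which tend to zero in probability. Also $\chi_pp^{-d/2}\Pi_d$ is bounded. Therefore $\E(\chi_pp^{-d/2}\Pi_d)$ converges in $\cH_d$ to the component $e_d$ of the formal series
\[
\E\big(\chi(\|S\|/R)\exp(S-\Omega/2)\big).
\]
Together with \eqref{tail}, this shows that
\[
p^{j/2}T_p\E(\chi_pc\,\Pi)\leadsto g_R:=\sum_dI(ce_d),
\]
where the series converges in $L^2(\mathbb G)$. The Fourier transform of $g_R\cdot\mathbb G$ is
\[
c(\ii u)\exp\big(-\langle(\mathrm{Id}-\Omega)u,u\rangle/2\big)\;\E\big(\chi(\|S\|/R)e^{\ii\langle S,u\rangle}\big).
\]
By \eqref{FT} with $\mathrm{Id}-\Omega$ in place of $\Gamma$, the measure $g_R\cdot\mathbb G$ is the convolution of a fixed finite signed measure with the law of $S$ weighted by $\chi(\|S\|/R)$. As $R\to\infty$, it converges in total variation to the measure with transform \eqref{FT}. So $g_R\to h_c\Lambda$ in $L^1(\mathbb G)$.

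Finally, Lemma A.1 bounds the $L^1$ norm of $p^{j/2}T_p\E((1-\chi_p)c\,\Pi)$ by $C(\E(1-\chi_p)^2)^{1/2}$. This tends to zero as $p\to\infty$ and then $R\to\infty$. \hfill$\Box$

\medskip\noindent\emph{The interpolation.} In $\cE$, put
\[
\delta=(\log F'_p-\log F_p)/p_0,\qquad A_b=[e^{b\delta}F_p/M_b],\qquad0\leq b\leq p_0.
\]
By \eqref{KB}, $\log A_b=JK+(bJ/p_0)(K'-K)+O(1)$. So the $A_b$ are uniformly bounded, and their constant term is $1$. Define $W_b=T_p(A_bM_b)$, which need not be nonnegative. We have
\[
A_0M_0\equiv F_p,\qquad A_{p_0}M_{p_0}\equiv F'_p,\qquad A_{b+1}M_{b+1}\equiv[e^\delta A_b]M_b.
\]
With $D_b=[(e^\delta-1)A_b]$, Lemma A.2 therefore gives
\begin{equation}\label{steps}
\|W_0-P_p\|_1+\|W_{p_0}-P'_p\|_1+\|W_{b+1}-W_b-T_p(D_bM_b)\|_1\leq Cp^{-J/2}.
\end{equation}

The norm $|c|_p=\sum_{j\leq J}p^{-j/2}\|c_j\|_*$ on $\cE$ is submultiplicative. By Lemma A.1,
\begin{equation}\label{score}
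\|T_p(cM_b)/Q_b\|_{L^q(Q_b)}\leq C_q|c|_p.
\end{equation}
Put $\omega=p^{-1-\nu/2}$ and $D=p^{(\nu+2)/2}\bar K+p^{\nu/2}\bar B$. Up to negligible terms, $p_0\delta=p(K'-K)+B'-B$. Since the lower components of $K'-K$ and $B'-B$ vanish,
\[
|D|_p\leq C,\qquad|A_b-1|_p\leq Cp^{-1/2},\qquad|D_b-\omega D|_p\leq C\omega p^{-1/2}.
\]
Let
\[
x_b=W_b/Q_b-1,\qquad y_b=T_p(D_bM_b)/Q_b,\qquad s_b=T_p(DM_b)/Q_b.
\]
By \eqref{score}, in every $L^q(Q_b)$ and uniformly in $b$, we have $x_b=O(p^{-1/2})$, $s_b=O(1)$ and $y_b=\omega s_b+O(\omega p^{-1/2})$.

Interpret square roots as those of positive parts, so that $|\sqrt x-\sqrt y|^2\leq|x-y|$. Treating the cases $|x|+|y|\leq1/2$ and $|x|+|y|>1/2$ separately gives
\[
\big|\sqrt{1+x+y}-\sqrt{1+x}-y/2\big|\leq C|y|(|x|+|y|)+C(|x|+|y|)^{\nu+3}.
\]
Apply this to $x_b,y_b$ and use \eqref{steps}, noting that $p^{-J/4}=\omega p^{-1/2}$. We get
\[
\big\|\sqrt{W_{b+1}}-\sqrt{W_b}-\tfrac12\omega s_b\sqrt{Q_b}\big\|_2\leq C\omega p^{-1/2}.
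\]
Summing over $b$ yields, in $L^2(\mu^p)$,
\begin{equation}\label{sum}
p^{\nu/2}\big(\sqrt{P'_p}-\sqrt{P_p}\big)=\frac1{2p}\sum_{b=0}^{p_0-1}s_b\sqrt{Q_b}+O(p^{-1/2}).
\end{equation}

\noindent\emph{The constant.} Put $h=h_{\bar K}+h_{\bar B}$. Its two terms lie in different chaoses, so $\int h^2\Lambda\,d\mathbb G=\cI_\nu$. Take any two sequences $b,b'$, and pass to a subsequence on which $b/p$ and $b'/p$ converge. By Lemma A.3, under $\mu^p$,
\[
\big(s_b\sqrt{Q_b},\,s_{b'}\sqrt{Q_{b'}}\big)\Rightarrow\big(h\sqrt\Lambda,\,h\sqrt\Lambda\big).
\]
The squares are uniformly integrable, because $Q_b$ is and $\int s_b^4Q_b\,d\mu^p\leq C$. Hence
\[
\max_b\|s_b\sqrt{Q_b}-s_0\sqrt{Q_0}\|_2\to0,\qquad\|s_0\sqrt{Q_0}\|_2^2\to\cI_\nu.
\]
Thus \eqref{sum} equals $\frac12s_0\sqrt{Q_0}+o(1)$, and $p^\nu H^2(P_p,P'_p)\to\cI_\nu/4$.

\medskip\noindent\emph{The likelihood ratio.} By \eqref{steps} and the bound on $x_0$, $\|\sqrt{Q_0}-\sqrt{P_p}\|_2\to0$. Truncate $s_0$ at level $R$. Then the left side of \eqref{sum} is within $C/R+o(1)$, in $L^2$, of $\sqrt{P_p}$ times a function bounded by $R$. Let $U=\sqrt{P'_p/P_p}-1$. Under $P_p$ we have $U\to0$ in probability, so $p^\nu\E(U^2;|U|>\epsilon)\to0$ for every $\epsilon>0$. Also $\E U^2=H^2$ and $\E U=-H^2/2$.

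For $n$ independent copies of $U$, the Lindeberg theorem gives $2\sum_lU_l\Rightarrow N(-t\cI_\nu/4,t\cI_\nu)$. Moreover, $\sum_lU_l^2\to t\cI_\nu/4$ and $\max_l|U_l|\to0$ in probability. Expanding $2\sum_l\log(1+U_l)$ completes the proof. \hfill$\Box$

\subsection*{A.3. Proof of Theorem 3.2}

We enlarge $\varepsilon_t$ by independent auxiliary variables when needed. Consider a partition of $\mathbb Z$ into finite cells that is a shift-equivariant function of $\varepsilon$. Call it \emph{local} if the diameter of the cell of $0$ has a geometric tail, and this cell changes with probability at most $C\theta^m$ when the $\varepsilon_s$ with $|s|>m$ are resampled.

\medskip\noindent\textbf{Lemma A.4.} \emph{Permute the values of $X\in\cP$ uniformly and independently within the cells of a local partition. The new process belongs to $\cP$ and has the same marginal law and the same $K_j$ for all $j$.}

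\medskip\noindent\emph{Proof.} Generate the permutation $\pi$ from i.i.d.\ uniform marks. The new densities are $f_{\pi(t)}$. By stationarity,
\[
\E f_{\pi(0)}=\sum_s\E\big(f_0;\pi(-s)=0\big)=\E f_0=1,
\]
so the marginal law is $\mu$. Put $R_t=\sum_s\ell_{\pi(s)}(1\{s\leq t\}-1\{\pi(s)\leq t\})$. Then
\[
\sum_{t=1}^p\ell_{\pi(t)}=\sum_{t=1}^p\ell_t+R_p-R_0.
\]
Both $(f_{\pi(t)})$ and $(R_t)$ are regular. Indeed, the geometric tail of $|\pi(s)-s|$ gives all moments. Outside an event of probability $C\theta^m$, the cells that contain or straddle $0$ lie in $[-m/2,m/2]$ and are unchanged by the resampling, and the regularity of $(f_t)$ applies there.

By multilinearity, the change in \eqref{cumexp} with $a=p$ is a sum of joint cumulants having $R_0$ or $R_p$ among their arguments. These decay geometrically in the diameter of their times, so the sum is $O(1)$. Hence $K$ is unchanged, for every $J$. \hfill$\Box$

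\medskip\noindent\textbf{Lemma A.5.} \emph{Let $X\in\cP$ and $j\geq2$. There is $\delta_0>0$, depending only on $j$ and the law of $\inf f_0$, with the following property. Let $e_h\in\cE_j$, $h\geq j$, have geometrically decaying norms with $\sum_h\|e_h\|_*<\delta_0$. Then some $\tilde X\in\cP$ has the same $(j-1)$-dimensional distributions as $X$, the same $K_l$ for all $l$, the same $B_l$ for $l<j$, and}
\[
\tilde B_j=B_j-\sum_{h\geq j}(h-j+1)e_h.
\]
\emph{If $j=2$, then $\tilde\gamma(h)=\gamma(h)+e_h(\iota)$ for $h\geq2$, and $\tilde\gamma(1)=\gamma(1)-\sum_{h\geq2}e_h(\iota)$.}

\medskip\noindent\emph{Proof.} Put $\eta_t=\frac12\inf f_t$, and call $t$ free if an auxiliary uniform variable at $t$ is below $\eta_t$. Give free sites the density $1$ and the others the density $(f_t-\eta_t)/(1-\eta_t)$. This is another representation of $X$ satisfying Definition 2.1. Choose $\eta>0$ with $\PP(\eta_0<\eta)\leq1/(2j+2)$. Any $j+1$ given sites are then all free with probability at least $c_0=\eta^{j+1}/2$.

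Put $\rho_h=2^{j+3}\|e_h\|_*/c_0$, and choose $\delta_0$ so that $(j+1)^2\sum_h\rho_h\leq1/2$. Independently, each $t$ makes at most one proposal, and proposes the set $\{t,\dots,t+j-1,t+h\}$ with probability $\rho_h$. Accept a proposal if all its sites are free and it meets no other proposal. By a union bound, the probability $a_h$ of an accepted proposal of type $h$ at $t$ is at least $c_0\rho_h/2$. The accepted sets and the remaining singletons form a local partition, since $\rho_h$ decays geometrically and $(\eta_t)$ is regular.

If $e_h\neq0$, the tensor $2^{j+1}e_h/a_h$ has norm at most $1/2$. So it equals $\E(u_1\cdots u_j)$ for some random functions with $\|u_l\|_\infty\leq1$. In each accepted cell of type $h$, independently do the following.
\begin{itemize}
\item[1.] Draw $(u_1,\dots,u_j)$.
\item[2.] By a fair coin, select the short set $\{t,\dots,t+j-1\}$ or the long set $\{t,\dots,t+j-2,t+h\}$.
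\item[3.] Draw signs $\varsigma_1,\dots,\varsigma_j$ uniformly, subject to their product being $-1$ for the short set and $+1$ for the long set.
\item[4.] Give the $l$th selected site the density $1+\varsigma_lu_l/2$.
\end{itemize}
This defines $\tilde X$. Its conditional densities are regular and have positive infimum.

Average over steps 1--3, and put $w=\E(u_1\otimes\dots\otimes u_j)$. The joint density of the observations in the cell is
\[
1+2^{-j-1}\big(w(x_t,\dots,x_{t+j-2},x_{t+h})-w(x_t,\dots,x_{t+j-1})\big).
\]
Its $(j-1)$-dimensional marginals equal $1$. So the $(j-1)$-dimensional distributions of the process are unchanged, and $\tilde X\in\cP$. Its symmetrization also equals $1$. Thus permuting $\tilde X$ within the cells restores the law of $X$, and Lemma A.4 shows that all $K_l$ are unchanged.

The components of $F_p$ of degree below $j$ are unchanged. In degree $j$, only the short and long sets contribute to the change, which is
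\[
\sum_h\big((p-h)_+-(p-j+1)\big)e_h.
\]
The same then holds for $\log F_p$, and letting $p\to\infty$ gives $\tilde B_j$. For $j=2$, the long sets have lag $h$ and the short sets have lag $1$, which gives $\tilde\gamma$. \hfill$\Box$

\medskip
We now modify the $k$ processes in four steps. Each step preserves membership of $\cP$, the marginal laws and all $K_j$. By \eqref{dict}, this proves (a).

\medskip\noindent\emph{Step 1: making the autocovariances close.} Cut each edge of $\mathbb Z$ with probability $q$, independently of everything else, and apply Lemma A.4 to the resulting intervals. The law of $\inf f_0$ is unchanged. For $h\neq0$, the new autocovariances are $\sum_{l\neq0}r(h,l)\gamma_i(l)$, where, by stationarity,
\[
r(h,l)=\PP\big(\pi(h)-\pi(0)=l\big)=\PP\big(\pi^{-1}(l)-\pi^{-1}(0)=h\big).
\]
Given a partition with $0$, $1$ and $l$ in one interval, the variables $\pi^{-1}(l)-\pi^{-1}(0)$ and $\pi^{-1}(1)-\pi^{-1}(0)$ have the same law. Hence $\sum_h|r(h,l)-r(h,1)|\leq2q(|l|+1)$. Let $d_i$ be the new autocovariance function of process $1$ minus that of process $i$. By assumption $\sum_{l\neq0}(\gamma_1(l)-\gamma_i(l))=0$, so
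\[
\sum_h|d_i(h)|\leq2q\sum_l(|l|+1)|\gamma_1(l)-\gamma_i(l)|\leq Cq.
\]
Also $d_i$ decays geometrically, $d_i(0)=0$, and $\sum_{h\geq1}d_i(h)=0$ because $\sigma^2$ is preserved.

\medskip\noindent\emph{Step 2: making them equal.} Apply Lemma A.5 to process $i$ with $j=2$ and $e_h=d_i(h)v_i^2$, where $v_i^2=v_i\otimes v_i$. This is allowed for small $q$, because $\delta_0$ does not depend on $q$. All $k$ processes now have the same autocovariance function. Let $\tau^*$ be their common value of $\tau$.

\medskip\noindent\emph{Step 3: setting $B_2$.} For process $i$, the target is its original $B_2$ plus $\frac12(\tau_i-\bar\tau)v_i^2$. Let $D_i\in\cE_2$ be the target minus the current $B_2$. Since $\tau=-2B_2(\iota)$, the number $D_i(\iota)=(\tau^*-\bar\tau)/2$ does not depend on $i$. Apply Lemma A.5 with $j=2$ and the single nonzero term $e_h=-D_i/(h-1)$, using the same sufficiently large $h$ for all $i$. Each $B_2$ reaches its target, which gives (b). The $k$ autocovariance functions change by the same amount, so they remain equal.

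\medskip\noindent\emph{Step 4: restoring $B_3,\dots,B_J$.} With a single sufficiently large $h$, Lemma A.5 moves $B_j$ to any prescribed element of $\cE_j$. For $j=3,\dots,J$ in turn, restore $B_j$ to its original value. This changes neither the lower components of $B$ nor the two-dimensional distributions. If $\tau_i=\bar\tau$, all of $B_2,\dots,B_J$ now have their original values, and (c) follows from \eqref{dict}. \hfill$\Box$

\subsection*{A.4. Proof of Theorem 3.3}

\emph{Part (a).} Let $\hat\gamma_i$ be the mean of the $n_ip$ squared observations in population $i$. By \eqref{clt}, $\hat\gamma_i=\gamma_i(0)+O_P(p^{-1/2})$. Reject when $\max_{i,i'}|\hat\gamma_i-\hat\gamma_{i'}|>p^{-1/4}$. The rejection probability tends to zero under $H_0$, and to one if the variances differ.

\medskip\noindent\emph{Part (c) and attainment in (b).} Put $V_i=\one\Sigma_i\one^T$. By \eqref{clt}, the standardized sums have bounded fifth absolute moments, and their fourth moments tend to $3$. Lyapunov's theorem for their squares, and the delta method, give
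\begin{equation}\label{logS}
\big(\sqrt{n_i/2}\,(\log\hat S_i-\log V_i)\big)_{i\leq k}\Rightarrow N(0,\mathrm{Id}_k).
\end{equation}
Let $y_i$ be $\log\hat S_i$ minus the mean of these $k$ numbers with weights $n_i-1$. Then
\[
L_k=(n-k)\log\Big(1+\frac1{n-k}\sum_i(n_i-1)(e^{y_i}-1-y_i)\Big).
\]
If $\Delta<\infty$, then \eqref{logS} gives $\frac12\sum_i(n_i-1)y_i^2\Rightarrow\chi^2_{k-1}(\Delta^2)$. So $y_i\to0$ in probability, and $L_k$ has the same limit. If $\Delta=\infty$, this sum tends to infinity while $y_i=O_P(1)$, so $L_k\to\infty$ in probability.

Project the vector $(\sqrt{n_i/2}\log V_i)_i$ onto the hyperplane orthogonal to $(\sqrt{n_i})_i$. The projection has length $\Delta_p$. Let $(w_i)$ be the unit vector in its direction, or any unit vector of the hyperplane if $\Delta_p=0$. Put $T=\sum_iw_i\sqrt{n_i/2}\log\hat S_i$. By \eqref{logS}, $T\Rightarrow N(0,1)$ under every null $k$-tuple, and $T-\Delta_p\Rightarrow N(0,1)$ under the given one. Rejecting when $T>z_\alpha$ attains the bound.

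\medskip\noindent\emph{The bound in (b).} We may assume $\Delta<\infty$. Since $n_{\min}\to\infty$, the $\sigma_i^2$ then have a common value $\sigma^2$. By \eqref{var},
\[
\log V_i-\log V_{i'}=-(1+o(1))\frac{\tau_i-\tau_{i'}}{p\sigma^2}+O(\theta^p).
\]
Use the identity $\min_x\sum_in_i(x_i-x)^2=n^{-1}\sum_{i<i'}n_in_{i'}(x_i-x_{i'})^2$ and the bound $n_{\max}\leq p^C$. They give
\begin{equation}\label{Dtau}
\Delta_p^2=(1+o(1))\min_x\sum_i\frac{n_i(\tau_i-x)^2}{2\sigma^4p^2}+o(1).
\end{equation}
Pass to a subsequence on which the power tends to its upper limit, the minimizer in \eqref{Dtau} tends to some $\bar\tau$, and $n_i/p^2\to t_i\in[0,\infty]$. Let $\mathcal A=\{i:\tau_i\neq\bar\tau\}$. Then $t_i<\infty$ for $i\in\mathcal A$, and
\[
\sum_{i\in\mathcal A}\frac{t_i(\tau_i-\bar\tau)^2}{2\sigma^4}\leq\Delta^2.
\]

Fix $\epsilon>0$. The function $v=\Gamma_i\iota/\sigma^2$ satisfies $\langle v,\iota\rangle=1$ and $\langle\Gamma_i^{-1}v,v\rangle=\sigma^{-2}$. Bounded functions are dense, so there are bounded mean zero $v_i$ with $\langle v_i,\iota\rangle=1$ and $\langle\Gamma_i^{-1}v_i,v_i\rangle\leq(1+\epsilon)\sigma^{-2}$. Take $J\geq2$ with $n_{\max}\leq p^J$. Let $\tilde X^{(1)},\dots,\tilde X^{(k)}$ be the null $k$-tuple given by Theorem 3.2. It does not depend on $p$.

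For $i\notin\mathcal A$, Theorem 3.1 applies to $\tilde X^{(i)}$ and $X^{(i)}$ with $\nu=J$ and $\cI_J=0$. The squared Hellinger distance for one record is $o(p^{-J})$. So the two laws of the $n_i$ unordered records have total variation distance tending to zero.

For $i\in\mathcal A$, Theorem 3.1 applies with $\nu=2$ and
\[
\cI_2=\tfrac12(\tau_i-\bar\tau)^2\langle\Gamma_i^{-1}v_i,v_i\rangle^2\leq(1+\epsilon)^2\frac{(\tau_i-\bar\tau)^2}{2\sigma^4}.
\]
Hence the log-likelihood ratio of all the unordered records, for the given $k$-tuple against the null one, converges under the null to $N(-d^2/2,d^2)$ with $d\leq(1+\epsilon)\Delta$. Under this null, $\limsup\E\phi_p\leq\alpha$. The Neyman--Pearson lemma and Le Cam's third lemma bound the limiting power by $\Phi(d-z_\alpha)$. Let $\epsilon\to0$. \hfill$\Box$

\subsection*{A.5. Proofs of the corollaries}

\emph{Corollary 3.1.} If the marginal laws or the forms $\kappa_2$ differ, the law of large numbers or the central limit theorem for some sum $\sum_tu(X_t)$ keeps the distance away from zero. Otherwise, apply Theorem 3.1 with $\nu=1,2,\dots$ in turn. If $\cI_\nu=0$, the assumptions hold for $\nu+1$. This gives the three possibilities.

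For the last assertion, let $X\in\cP$ be i.i.d., so that $K=B=0$. Take $v\in\cH$ with $\|v\|_\infty<1$ and $\langle v,\iota\rangle\neq0$, and let $a>0$ be small.

For $\nu=2$, obtain $X'$ from $X$ by Lemma A.5 with $j=2$ and $e_2=av^2$. Then $K'=0$ and $B'_2\neq0$.

For $\nu\geq3$, use instead $e_2=2av^2$ and $e_3=-av^2$, which leaves $B_2=0$. Then apply Lemma A.5 with $j=3,\dots,\nu$ in turn, to make $B'_j=0$ for $j<\nu$ and $B'_\nu\neq0$.

For $\nu=1$, start from $\xi_t=\frac12(\varepsilon_t+\varepsilon_{t+1}\varepsilon_{t+2})v$, with i.i.d.\ symmetric signs $\varepsilon_t$. Here $K_2=0$, while $K_3=\sum_{0<s<t}\E\xi_0\xi_s\xi_t$ is a positive multiple of $v^3$. Apply Lemma A.5 with $j=2$ and $e_2=av^2$.

In every case $\cI_\nu>0$ and $\gamma'(2)\neq0=\gamma(2)$. \hfill$\Box$

\medskip\noindent\emph{Corollary 3.2.} If some order-free test of asymptotic level $\alpha$ is consistent, then by Theorem 3.3(b) no subsequence of $\Delta_p$ has a finite limit. By part (c), the $L_k$ test is then consistent. In case (i), $\Delta_p\to\infty$ by \eqref{var}. Formula \eqref{Dtau} holds whenever the $\sigma_i^2$ are equal, and with Theorem 3.3 it gives (ii) and (iii). \hfill$\Box$

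\end{document}
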